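# When Learning Effects Add Up: Natural Experiments and the Lucas Critique

Claude

*Autonomous unpublished manuscript*

**Abstract**

A natural experiment compares agents who face the same incentives, so it seems unable to measure the effect of those incentives. We show that it can, if success or failure recurs and agents learn about their chances only from their own efforts and treatments. Summed over all lags, the usual treatment effects converge to the marginal effect of a permanent policy change on the long-run behavior of fully informed agents. This holds for every learning rule that converges to informed behavior, provided that agents differ smoothly in a permanent component of their chances that they do not know. Without such heterogeneity it holds for rules that converge at the root-$T$ rate, at almost every policy and after averaging over horizons. It holds at every policy for discounting Bayesians with finitely many efforts, logit shocks, finite-memory preferences and regular priors. For these agents the preference and learning effects are separately identified: each learning effect vanishes with experience, but their sum converges to the incentive effect of the policy.

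## 1. Introduction

Natural experiments measure what happens to agents who are treated by chance. Many policies, however, are meant to work through the prospect of treatment: a fine is supposed to deter, and a prize to encourage. Because the treated and the untreated faced the same prospect, this incentive effect seems to be differenced out. Fudenberg and Levine [7] point to a second difficulty. When success depends on effort, it is also news about the returns to effort, so the estimated treatment effect mixes a preference effect with a transient learning effect. In their two-period model the two cannot be separated, and they argue that an estimate driven by learning is not relevant for evaluating the policy. Both difficulties are forms of the Lucas [17] critique.

This paper shows that the second difficulty can be the solution to the first. An agent who does not know her environment cannot tell a run of good luck from a more lenient policy. Her responses to all of her lucky draws therefore add up to her response to an unannounced policy change. If she eventually behaves as an informed agent would, it does not matter in the long run whether the change was announced. This suggests a *sum rule*: the treatment effects, summed over all lags, should converge to the marginal effect of the policy under rational expectations.

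The argument has a gap, because convergence of behavior does not imply convergence of its derivative. Indeed, we give an example of agents who learn almost as fast as possible and violate the sum rule in almost every environment. Our main results close the gap in three settings. In all of them, agents observe their own efforts and treatments but not the underlying score.

- Theorem 2 covers every learning rule that converges to informed behavior. It requires a permanent component of the agent's chances to have a smooth density conditional on her preferences and learning rule.
- Theorem 3 drops that requirement for rules that converge at the root-$T$ rate. The sum rule then holds, in logarithmic average over horizons, at almost every policy. The example shows that this rate cannot be relaxed by more than a power of $\log T$.
- Theorem 4 covers every policy for Bayesians in a dynamic logit model with regular priors, finite-memory preferences and any discount factor. Here passing to the limit before summing over lags gives the preference effect, while summing first gives the preference effect plus the incentive effect.

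The econometrician need not know the agents' payoffs, priors or learning rules, and the policy never has to vary. What she needs is a long panel. With smooth heterogeneity, a root-$T$ learning rate in fourth moment, and a lottery design, $n$ agents followed for $n$ periods give an error of order $\sqrt{\log n/n}$ (Theorem 5). In applications to the Bayesian model, the cumulative learning effect of being punished equals the marginal deterrent effect of the threat, and so has the opposite sign from the learning effect in [7]. In two-player contests with smooth heterogeneity and a unique equilibrium, no-regret play reveals the comparative statics of Nash equilibrium.

The closest earlier result is that of Ghosh and Wager [8], who build on the policy gradient theorem and on the dynamic regression discontinuity design of Cellini et al. [3]. They show that a sum of discontinuities identifies the marginal effect of moving a cutoff, under the assumption that the cutoff has no direct effect through strategic behavior. Lai and Wager [13] study related derivatives under sequential unconfoundedness. Our Lemma 1 is a version of these identities, and we do not claim it as new. Our contribution is to show when the limit of the sum contains the strategic response. Imai et al. [10] emphasize that this response is missed by standard discontinuity estimates, and find that even randomized thresholds do not identify it without further restrictions.

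The sum rule also has antecedents in linear macroeconomic models. Sargent [24] explained why a sum of lag coefficients need not measure a long-run tradeoff, and Fisher and Seater [6] showed that long-run propositions can be tested when there are permanent shocks. Our agents only need to think that a permanent difference is possible. Leeper and Zha [16] study interventions too modest to change beliefs about the regime, and McKay and Wolf [18] use news shocks to construct counterfactuals. Aryal et al. [1] use the fading of employer learning to separate signaling from productivity. The idea that deterrence works through experience appears in Sah [23], Stafford and Warr [25], and Miceli et al. [19].

Section 2 sets out the model and shows that regular Bayesians learn. Section 3 proves the sum rule, marks its limits, and discusses estimation. Section 4 gives applications, and Section 5 discusses the assumptions.

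## 2. Theoretical Framework

### *2.1. The Model*

There is a population of units, each an individual or a small group, and periods $t=1,2,\dots$. A unit has a type $\tau$ and a permanent component $\chi\in\mathbb R$, which may be correlated. A policy is a number $\kappa$ in a bounded open interval $K$, and the status quo is $\kappa=0$. The unit's *environment* is $\theta=\chi+\kappa$.

In period $t$ the unit chooses an effort $e_t$ from a measurable set $E$. It then succeeds ($D_t=1$) with conditional probability $P(e_t,\theta)$, and otherwise fails ($D_t=0$). The unit observes its efforts, its treatments, and exogenous private shocks whose distribution depends only on its type. A *learning rule* gives effort as a function of these observations. The type specifies the function $P$, the payoffs, any prior, and the learning rule.

The outcome is $y_t=Y_t+\epsilon_t$. Here $Y_t\in[-1,1]$ is a function of the type and of the unit's observations through period $t$, for example its effort. The errors $\epsilon_t$ are independent of each other and of everything else, with mean zero and bounded fourth moments. We write $\bar Y_T$ and $\bar y_T$ for averages over the first $T$ periods.

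The following assumption is maintained throughout. Primes denote derivatives in $\theta$, and $C$ denotes constants that do not depend on the unit or on time.

**Assumption.** ***(Smooth Chances)*** *There are a bounded open interval $J$ and $\eta>0$ such that $\chi+\kappa$ lies in a fixed compact subset of $J$ for all units and all $\kappa\in K$. On $J$, the function $P(e,\cdot)$ is twice continuously differentiable, $\eta\le P\le1-\eta$, and $|P'|,|P''|\le C$.*

We consider two natural experiments.

*Cutoff design.* The score is $x_t=\theta+g(e_t)+\omega_t$, where the $\omega_t$ are i.i.d. with cdf $F$, and $D_t=1$ if and only if $x_t>0$. Thus $P(e,\theta)=1-F(-\theta-g(e))$, and raising $\kappa$ lowers the cutoff. The econometrician observes the score and the unit does not.

*Lottery design.* The unit is caught with probability $\exp(-\chi)\varphi(e_t)$. If caught, it is punished ($D_t=0$) with probability $r\exp(-\kappa)$, where the econometrician knows $r\in(0,1)$. Otherwise it is spared. Thus $P(e,\theta)=1-r\exp(-\theta)\varphi(e)$, and raising $\kappa$ weakens enforcement. The econometrician observes who was caught, but the unit cannot tell being spared from not being caught.

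We write $\mathbb E$ for expectations over the population. We write $\mathbb E_\theta$ for expectations for one unit, with its type suppressed. Let $\mathcal F_t$ contain $(\tau,\chi)$ and everything that happens before period $t$.

### *2.2. Learning and Optimal Effort*

Let $u^*(\theta)$ be the long-run average outcome of a unit that knows its environment and optimizes, or plays an equilibrium if it is a group. The rational expectations outcome of policy $\kappa$ is
$$U(\kappa)=\mathbb E\,[u^*(\chi+\kappa)].$$
Let $u_T(\theta)=\mathbb E_\theta[\bar Y_T]$ be the expected average outcome under the unit's actual learning rule.

**Definition.** Units *learn* if, for every type, $u_T(\theta)\to u^*(\theta)$ for almost every $\theta\in J$. They learn *at the root-$T$ rate* if $\mathbb E_\theta(\bar Y_T-u^*(\theta))^2\le C/T$ for every type, every $\theta\in J$ and every $T$.

Our leading example is a dynamic logit model, as in Rust [22], in which the agent does not know how her chances depend on her effort. Preference effects enter through the state $z_t=(D_{t-1},\dots,D_{t-L})$, where $L\ge0$ and $z_1$ is given.

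**Assumption.** ***(Regular Bayesians)***

**a.** *$E$ is finite and $Y_t=Y(z_t,e_t,D_t)$. Each unit is one agent, who maximizes the expectation of $\sum_t\delta^{t-1}[v(z_t,e_t,D_t)+\xi_t(e_t)]$. The $\xi_t(e)$ are i.i.d. standard Gumbel shocks that she sees before choosing $e_t$.*

**b.** *She treats her vector of success probabilities as fixed and unknown, with a prior density $\pi\le C$ on $[0,1]^E$. For each $\theta\in J$, the density is continuous and at least $1/C$ on the open sup-norm ball of radius $\eta$ around $P(\cdot,\theta)$.*

**c.** *$E$ and $L$ are common to all types, $|v|\le C$, and $0\le\delta\le\bar\delta<1$.*

Priors may differ across agents and need not match the population. With two effort levels, part (b) says that the agent is uncertain about both the intercept and the effectiveness of effort.

Let $\sigma(e\mid z;q)$ be the choice probabilities of an agent who is sure that the vector of success probabilities is $q$. When her belief is correct, $z_t$ is a Markov chain that reaches $(1,\dots,1)$ in $L$ steps with probability at least $\eta^L$. It therefore mixes at a uniform geometric rate $\lambda<1$. We call it the *informed chain* and write $\mathbb E^*$ for its stationary expectations, so that $u^*(\theta)=\mathbb E^*[Y]$.

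**Theorem 1.** *Regular Bayesians learn at the root-$T$ rate. In fact $\mathbb E_\theta(\bar Y_T-u^*(\theta))^4\le C/T^2$.*

The taste shocks make the agent try every effort, and her motive to experiment is of second order in her remaining uncertainty. The proof records some expansions that we use again in Theorem 4.

*Proof.* Fix a unit and let $p=P(\cdot,\theta)$. Let $\sigma_t$ be the distribution of $e_t$ given $\mathcal F_t$. Let $\mu_t$ be the posterior, $m_t$ its mean, and $W_t=\int|q-p|^2\,d\mu_t(q)$.

*Behavior.* Choice probabilities are logit in the action values. These are bounded, so every effort has probability at least some $c>0$.

Let $Q_q(z,e)$ be the action value of an agent who knows $q$. Let $Q^m_q(z,e)$ be the value under $q$ of choosing $e$ and then using the strategy that is optimal for $m$. The Bayesian can ignore what she learns, and she cannot do better than an informed agent. So her action value lies between $\int Q_q^{m_t}d\mu_t$ and $\int Q_q\,d\mu_t$.

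Both $Q_q$ and $Q_q^m$ are fixed points of smooth contractions of modulus $\delta$. By the implicit function theorem, their first and second derivatives in $q$ are uniformly bounded. They agree at $q=m$. Expanding around $m_t$, the linear terms integrate to zero, and hence
$$\sigma_t=\sigma(\cdot\mid z_t;m_t)+O(W_t).\tag{1}$$

*Beliefs.* Let $N_t(e)$ be the number of times $e$ was chosen before $t$, and let
$$M_t(e)=\sum_{s<t}1\{e_s=e\}(D_s-p(e)).$$
By Azuma's inequality, outside an event of probability $C\exp(-t/C)$ we have $N_t(e)\ge ct/2$ and $|M_t(e)|\le\eta N_t(e)/2$ for all $e$. We work outside that event.

The posterior is proportional to $\pi\,d\beta_t$, where $\beta_t$ is the product of beta distributions that results from a uniform prior. The measure $\beta_t$ has variance $O(1/t)$ and mean $\bar q_t=p+M_t/N_t+O(1/t)$. For large $t$ it gives probability at least $1/2$ to the ball in part (b), so $\int\pi\,d\beta_t$ is bounded away from zero. It follows that $W_t\le C(1/t+|M_t|^2/t^2)$. Also
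$$m_t-\bar q_t=\frac{\int(q-\bar q_t)(\pi(q)-\pi(p))\,d\beta_t}{\int\pi\,d\beta_t}.$$
This is $o_p(t^{-1/2})$ by the Cauchy–Schwarz inequality, because $\pi$ is bounded and continuous at $p$. Since $\mathbb E_\theta|M_t|^4\le Ct^2$, we conclude that
$$\mathbb E_\theta W_t^2\le C/t^2,\qquad m_t(e)-p(e)=M_t(e)/N_t(e)+o_p(t^{-1/2}).\tag{2}$$

*Outcomes.* For the informed chain, define the bounded functions
$$H(z)=\sum_{k\ge0}\big(\mathbb E^*[Y_k\mid z_0=z]-u^*\big),\qquad V(z,e)=\mathbb E^*[Y_0+H(z_1)\mid z_0=z,e_0=e].$$
They satisfy $\sum_e\sigma(e\mid z;p)V(z,e)=u^*+H(z)$. Therefore, under any strategy,
$$Y_t-u^*=\Delta_t+R_t+H(z_t)-H(z_{t+1}).\tag{3}$$
Here $\Delta_t$ is $Y_t+H(z_{t+1})$ minus its expectation given $\mathcal F_t$, and
$$R_t=\sum_e\big[\sigma_t(e)-\sigma(e\mid z_t;p)\big]V(z_t,e).$$
Since $W_t$ is bounded and $|m_t-p|^2\le W_t$, equation (1) gives $|R_t|\le C\sqrt{W_t}$. By (2), $\|R_t\|_4\le C/\sqrt t$. The $\Delta_t$ are bounded martingale differences, so $\|\sum_{t\le T}\Delta_t\|_4\le C\sqrt T$. Summing (3) completes the proof. □

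## 3. The Econometrician's Problem

The econometrician observes the population under one policy and would like to know $U'(0)$.

*Treatment Effects and Their Sum*

For $s\le t$, let $a_{s,t}$ be the effect of the period-$s$ treatment on the period-$t$ outcome, scaled by the number of units concerned. In the cutoff design, with $f_s$ the population density of $x_s$,
$$a_{s,t}=f_s(0)\Big(\lim_{x\downarrow0}\mathbb E[y_t\mid x_s=x]-\lim_{x\uparrow0}\mathbb E[y_t\mid x_s=x]\Big),$$
with $a_{s,t}=0$ if $f_s(0)=0$. In the lottery design,
$$a_{s,t}=\Pr(D_s=0)\big(\mathbb E[y_t\mid\text{spared at }s]-\mathbb E[y_t\mid\text{punished at }s]\big).$$
These are the ordinary estimands, and they do not control for later treatments. The *cumulative treatment effect* is
$$S_T=\frac1T\sum_{t=1}^T\sum_{s=1}^ta_{s,t}.$$

Let
$$\ell_s=\frac{P'(e_s,\theta)\,(D_s-P(e_s,\theta))}{P(e_s,\theta)(1-P(e_s,\theta))},\qquad\Lambda_T=\sum_{s\le T}\ell_s.$$
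The $\ell_s$ are bounded martingale differences, so $\|\Lambda_T\|_4\le C\sqrt T$. The next identity is the counterpart of Theorem 3 of Ghosh and Wager [8].

**Lemma 1.** *In both designs, $a_{s,t}=\mathbb E[\ell_sY_t]$ and $S_T=\mathbb E[\bar Y_T\Lambda_T]=\mathbb E[u_T'(\chi)]$.*

*Proof.* Let $\hat Y^d=\mathbb E[Y_t\mid\mathcal F_s,e_s,D_s=d]$. Then $\mathbb E[\ell_sY_t]=\mathbb E[P'(e_s,\theta)(\hat Y^1-\hat Y^0)]$.

In the cutoff design, the conditional density of $x_s$ at $x$ is $P'(e_s,\theta-x)$, and the future depends on $x_s$ only through $D_s$. So $f_s(x)\mathbb E[y_t\mid x_s=x]$ equals $\mathbb E[P'(e_s,\theta-x)\hat Y^{d}]$ with $d=1\{x>0\}$. Its jump at zero is $\mathbb E[\ell_sY_t]$. In the lottery design, $P'=1-P$, and the conditional probabilities of being spared and of being punished are both proportional to $1-P$. This gives the same formula.

Since $\mathbb E[\ell_sY_t]=0$ for $s>t$, we have $S_T=\mathbb E[\bar Y_T\Lambda_T]$. Finally, condition on the private shocks. Then $u_T(\theta)$ is a finite sum over treatment histories, in which only the probability of each history depends on $\theta$. The logarithmic derivative of that probability is $\Lambda_T$. Hence $u_T'=\mathbb E_\theta[\bar Y_T\Lambda_T]$. □

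### *3.1. Identification*

By Lemma 1, the question is whether $u_T\to u^*$ implies $\mathbb E[u_T']\to U'(0)$.

*Arbitrary Learning Rules*

Lee [15] justifies regression discontinuity by assuming that the score has a smooth density given the agent's type. We first make a similar assumption about the permanent component.

**Assumption.** ***(Smooth Heterogeneity)*** *Conditional on $\tau$, the component $\chi$ has a density $\rho(\cdot\mid\tau)$ that is absolutely continuous on $\mathbb R$, with $\mathbb E\int|\rho'(\theta\mid\tau)|\,d\theta<\infty$.*

The type includes the prior, so this implies that no unit knows $\chi$ exactly. It allows $\chi$ to be correlated with preferences. Comparing units with different chances therefore need not reveal the effect of policy.

**Theorem 2.** *If units learn and heterogeneity is smooth, then $U$ is differentiable at $0$ and $S_T\to U'(0)$. Moreover,*
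$$|S_T-U'(0)|\le\mathbb E\int|u_T(\theta)-u^*(\theta)|\,|\rho'(\theta\mid\tau)|\,d\theta.$$

The theorem places no restriction on how units learn, or how fast. It does not require $u^*$ to be continuous, so it covers discrete choices without taste shocks. The proof uses the integration by parts behind the van Trees inequality (Gill and Levit [9]).

*Proof.* We have $U(\kappa)=\mathbb E\int u^*(\theta)\rho(\theta-\kappa\mid\tau)\,d\theta$. The difference quotients of $\rho$ converge to $\rho'$ in $L^1$, and their $L^1$ norms are at most $\int|\rho'|$. Since $|u^*|\le1$, dominated convergence gives $U'(0)=-\mathbb E\int u^*\rho'$.

The density has compact support in $J$, so Lemma 1 gives $S_T=\mathbb E\int u_T'\rho=-\mathbb E\int u_T\rho'$. Subtracting yields the bound, which tends to zero by dominated convergence. □

*A Common Environment*

In [7] all agents face the same environment, so heterogeneity is not smooth. Our next result allows any distribution of $\chi$, including a point mass. Let $S_T(\kappa)$ be the cumulative treatment effect when the policy in force is $\kappa$, with the distribution of $(\tau,\chi)$ held fixed. In the lottery design $r\exp(-\kappa)$ then replaces $r$. Let $\mathcal H_N=\sum_{T\le N}1/T$.

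**Theorem 3.** *If units learn at the root-$T$ rate, then $U$ is Lipschitz on $K$, and for almost every $\kappa\in K$,*
$$\frac1{\mathcal H_N}\sum_{T\le N}\frac{S_T(\kappa)}T\longrightarrow U'(\kappa).$$

A unit with $T$ observations cannot distinguish environments much closer than $T^{-1/2}$. At the root-$T$ rate it also cannot ignore much larger differences. The error in $S_T$ thus oscillates in $\kappa$ with wavelength about $T^{-1/2}$, and errors at very different horizons are nearly orthogonal.

The result is in the spirit of Le Cam's [14] theorem that superefficiency is confined to a null set. A learning rule may be tailored to particular policies, as it is under rational expectations, but a fast rule can escape the averaged sum rule only on a null set of them. The last step of the proof is familiar from the almost sure central limit theorem (Lacey and Philipp [12]).

*Proof.* Differentiating the probability of a history twice, as in Lemma 1, gives
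$$u_T'=\mathbb E_\theta[\bar Y_T\Lambda_T],\qquad u_T''=\mathbb E_\theta[\bar Y_T(\Lambda_T^2+\Lambda_T')].$$
Probabilities sum to one, so $\Lambda_T$ and $\Lambda_T^2+\Lambda_T'$ have mean zero. Their $L^2$ norms are at most $C\sqrt T$ and $CT$. We may therefore replace $\bar Y_T$ by $\bar Y_T-u^*(\theta)$ and apply the Cauchy–Schwarz inequality. For $U_T(\kappa)=\mathbb E[u_T(\chi+\kappa)]$ this yields
$$|U_T-U|\le CT^{-1/2},\qquad|U_T'|\le C,\qquad|U_T''|\le CT^{1/2}.$$
In particular $U$ is Lipschitz. By Lemma 1, $U_T'(\kappa)=S_T(\kappa)$.

Extend $U$ to a Lipschitz function on $\mathbb R$. Let $\tilde U_T$ be its convolution with a smooth, compactly supported probability kernel rescaled to width $T^{-1/2}$. Then $\tilde U_T$ satisfies the same three bounds, and $\tilde U_T'\to U'$ at every Lebesgue point of $U'$. Set $\psi_T=U_T-\tilde U_T$. It remains to show that
$$G_N=\frac1{\mathcal H_N}\sum_{T\le N}\frac{\psi_T'}T\to0\quad\text{almost everywhere}.$$

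For $t\le T$, integration by parts gives
$$\Big|\int_K\psi_t'\psi_T'\Big|\le2\sup|\psi_t'\psi_T|+\int_K|\psi_t''\psi_T|\le C\sqrt{t/T}.$$
Consequently
$$\int_KG_N^2\le\frac C{\mathcal H_N^2}\sum_{T\le N}\sum_{t\le T}\frac{\sqrt{t/T}}{tT}\le\frac C{\mathcal H_N}.$$
Let $N_j$ be the first $N$ with $\mathcal H_N\ge j^2$. Then $\sum_j\int_KG_{N_j}^2<\infty$, so $G_{N_j}\to0$ almost everywhere. Since $|\psi_T'|\le C$ and $\mathcal H_{N_{j+1}}/\mathcal H_{N_j}\to1$, the whole sequence converges. □

*Preference, Learning, and Incentive Effects*

For regular Bayesians we can dispense with both the null set and the logarithmic averaging, and we can divide the policy effect into its parts. Let $u(\tilde\theta,\theta)$ be the stationary mean outcome of an agent who acts as if the environment were $\tilde\theta$ when it is $\theta$. This function is continuously differentiable with uniformly bounded derivatives, and $u^*(\theta)=u(\theta,\theta)$. Hence $U'(0)=PE+IE$, where
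$$PE=\mathbb E[\partial_2u(\chi,\chi)],\qquad IE=\mathbb E[\partial_1u(\chi,\chi)].$$
The *preference effect* $PE$ is the effect of the additional successes with strategies held fixed. The *incentive effect* $IE$ is the effect of the change in strategies, which is the subject of the Lucas critique.

Let $b_k$ be the lag-$k$ treatment effect in a stationary population of informed agents, that is, the population average of $\mathbb E^*[\ell_0Y_k]$. The *learning effect* is $LE_{s,t}=a_{s,t}-b_{t-s}$.

**Theorem 4.** *For regular Bayesians, with any distribution of $\chi$:*

1. *$\sum_{k\ge0}b_k=PE$, and $\max_{s\le t}|LE_{s,t}|\to0$ as $t\to\infty$.*
2. *$\frac1T\sum_{t\le T}\sum_{s\le t}LE_{s,t}\to IE$ and $S_T\to U'(0)$.*

*Thus both effects are identified:*
$$PE=\sum_{k\ge0}\lim_{t\to\infty}a_{t-k,t},\qquad IE=\lim_{T\to\infty}S_T-PE.$$

Part (1) confirms that the learning effect is transient. Part (2) says that this does not make it negligible. As the agent gains experience each observation matters less, but there are more of them, and their combined effect converges to the incentive effect. Each $LE_{s,t}$ is also identified, since $b_k$ is.

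*Proof.* We prove the claims for one unit, with $a_{s,t}$, $b_k$ and $S_T$ replaced by their conditional versions. The claims for the population follow by dominated convergence. Indeed the $a_{s,t}$ are bounded, $|b_k|\le C\lambda^k$, and $|S_T|\le\|\bar Y_T-u^*\|_2\|\Lambda_T\|_2\le C$.

*The two derivatives.* Define
$$A_e(z)=\sum_{e'}\frac{\partial\sigma(e'\mid z;p)}{\partial p(e)}\,V(z,e').$$
Take stationary expectations in (3) for an agent who acts on $\tilde\theta$, divide by $\tilde\theta-\theta$, and let $\tilde\theta\to\theta$. This gives
$$\partial_1u=\sum_e\mathbb E^*[A_e(z)]\,P'(e,\theta).\tag{4}$$

Now keep the strategy $\sigma(\cdot\mid\cdot\,;p)$ and change the true environment to $\tilde\theta$. Let $B(z,e)$ be the value of $Y_0+H(z_1)$ after a success minus its value after a failure. Then
$$\mathbb E_{\tilde\theta}[Y_0+H(z_1)\mid z_0]=u^*+H(z_0)+\mathbb E_{\tilde\theta}\big[(P(e_0,\tilde\theta)-P(e_0,\theta))B(z_0,e_0)\mid z_0\big].$$
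Taking stationary expectations and differentiating gives
$$\partial_2u=\mathbb E^*[P'B]=\mathbb E^*[\ell_0(Y_0+H(z_1))]=\sum_{k\ge0}b_k.\tag{5}$$

*Part (1).* By (1) and (2), $\mathbb E_\theta|\sigma_t-\sigma(\cdot\mid z_t;p)|\to0$. Fix $k$. Given $\mathcal F_{t-k}$, we can therefore couple states, efforts and treatments in periods $t-k,\dots,t$ with those of the informed chain started at $z_{t-k}$, with a probability of disagreement that tends to zero. So for any function $\phi$ of $(z,e,D)$ with $|\phi|\le1$,
$$\limsup_{t\to\infty}\big\|\mathbb E_\theta[\phi_t\mid\mathcal F_{t-k}]-\mathbb E^*\phi\big\|_2\le C\lambda^k.\tag{6}$$
It follows that the law of any window of fixed length converges to the stationary law. By Lemma 1, $a_{t-j,t}\to b_j$ for each $j\le k$. For $s<t-k$, the variable $\ell_s$ is $\mathcal F_{t-k}$-measurable and has mean zero. Then (6) gives $|a_{s,t}|\le C\lambda^k+o(1)$ uniformly in $s$, while $|b_{t-s}|\le C\lambda^k$. Letting $k\to\infty$ proves part (1).

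*Part (2).* Multiply (3) by $\Lambda_T/T$, sum over $t$, and take expectations. The $\Delta_t$ and $\ell_t$ are martingale differences and $R_t$ is $\mathcal F_t$-measurable, so
$$S_T=\frac1T\sum_{t\le T}\mathbb E_\theta[\Delta_t\ell_t]+\frac1T\sum_{t\le T}\mathbb E_\theta[R_t\Lambda_{t-1}]+O(T^{-1/2}).$$
By (5) and (6), $\mathbb E_\theta[\Delta_t\ell_t]=\mathbb E_\theta[\ell_t(Y_t+H(z_{t+1}))]\to\partial_2u$. We show that $\mathbb E_\theta[R_t\Lambda_{t-1}]\to\partial_1u$.

Apply Theorem 1 with the outcome $1\{e_t=e\}$. It shows that $N_t(e)/t$ converges in probability to the stationary frequency $\nu(e)\ge c$. By (2),
$$\sqrt t\,\Big[m_t(e)-p(e)-\frac{M_t(e)}{t\nu(e)}\Big]\to0$$
in probability. This expression is bounded in $L^4$, so it also converges in $L^2$. Expanding (1) around $p$ and using $\|W_t\|_2\le C/t$, we obtain
$$R_t=\sum_eA_e(z_t)\frac{M_t(e)}{t\nu(e)}+\text{a remainder with }L^2\text{ norm }o(t^{-1/2}).$$
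Let $X_t(e)=M_t(e)\Lambda_{t-1}/t$. Since $\|\Lambda_{t-1}\|_2\le C\sqrt t$,
$$\mathbb E_\theta[R_t\Lambda_{t-1}]=\sum_e\frac{\mathbb E_\theta[A_e(z_t)X_t(e)]}{\nu(e)}+o(1).$$

The variables $X_t(e)$ are bounded in $L^2$. By orthogonality of martingale increments,
$$\mathbb E_\theta X_t(e)=P'(e,\theta)\,\mathbb E_\theta N_t(e)/t\to P'(e,\theta)\nu(e).$$
For fixed $k$, we have $X_t(e)-X_{t-k}(e)\to0$ in $L^1$, and $X_{t-k}(e)$ is $\mathcal F_{t-k}$-measurable. Hence (6) gives
$$\limsup_{t\to\infty}\big|\mathbb E_\theta[A_e(z_t)X_t(e)]-\mathbb E^*[A_e]\,P'(e,\theta)\nu(e)\big|\le C\lambda^k.$$
Letting $k\to\infty$ and using (4) proves the claim. So $S_T\to\partial_1u+\partial_2u$. Subtracting $\frac1T\sum_{t\le T}\sum_{k<t}b_k\to\partial_2u$ gives the statement about the learning effects. □

### *3.2. When the Sum Rule Fails*

*Agents Who Have Nothing to Learn*

Suppose that $E=\{0,1\}$, $L=0$, $Y=e$, the payoff is $\alpha D-ce$ plus logit shocks, and all agents know their common environment $\theta$. For any $\alpha$, set $c=\alpha(P(1,\theta)-P(0,\theta))$. Effort is then i.i.d. with probability $1/2$, so the data do not depend on $\alpha$. But
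$$U'(0)=\alpha\,\big(P'(1,\theta)-P'(0,\theta)\big)/4.$$
Unless the term in parentheses is zero, no procedure can identify the effect of the policy. If the same agents have regular priors instead, Theorem 4 identifies it.

*Agents Who Learn Slightly Too Slowly*

Let all agents have the same $\theta\in J=(1/4,3/4)$. Let $P(e,\theta)=\theta$, let $Y=e\in[0,1]$, and let the payoff be $eD-e^2/2$. Then $u^*(\theta)=\theta$ and $U'=1$.

For $j\ge1$, in periods $2^j<t\le2^{j+1}$ the agent computes her success frequency in the first $2^j$ periods. She plays the multiple of $j^32^{-j/2}$ in $[0,1]$ that is nearest to it. Then $\|\bar Y_T-\theta\|_2\le C(\log T)^3/\sqrt T$ for $T\ge2$.

The set of $\theta$ within $j^{3/2}2^{-j/2}$ of a rounding boundary has measure $O(j^{-3/2})$. By the Borel–Cantelli lemma, almost every $\theta$ lies outside it for all large $j$. For such $\theta$, Hoeffding's inequality shows that $e_t$ equals a constant except with probability $2\exp(-2j^3)$. Therefore
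$$|\mathbb E_\theta[e_t\Lambda_t]|\le C2^{j/2}\exp(-j^3)\to0.$$
So $S_T\to0\ne U'$ in almost every environment. Theorem 2 thus needs some condition on heterogeneity, and the rate in Theorem 3 is sharp up to a power of $\log T$.

### *3.3. Estimation*

The cumulative effect is a sum of many small terms, so one might expect the variance of its estimate to grow in proportion to $T$. This can be avoided by measuring each unit's outcome against its own past.

Suppose $n$ independent units are observed for $T\ge2$ periods. In the lottery design, let $w_s=-1$ if the unit is punished, $w_s=r/(1-r)$ if it is spared, and $w_s=0$ if it is not caught. In the cutoff design, let $w_s=h^{-1}\operatorname{sign}(x_s)1\{|x_s|\le h\}$ for a small bandwidth $h\ge1/T$. With $\bar y_{i,0}=0$, define
$$\hat S=\frac1n\sum_{i=1}^n\sum_{s=1}^Tw_{is}\,(\bar y_{iT}-\bar y_{i,s-1}).$$

**Theorem 5.** *Suppose $\mathbb E_\theta(\bar Y_t-u^*(\theta))^4\le C/t^2$ for all types, $\theta\in J$ and $t$, as is true of regular Bayesians. Then*
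$$\mathbb E(\hat S-S_T)^2\le\begin{cases}C\log T/n&\text{in the lottery design,}\\ C\,[\log T/(nh)+Th^2]&\text{in the cutoff design.}\end{cases}$$
*If heterogeneity is also smooth, the same bounds hold for $\mathbb E(\hat S-U'(0))^2$ after adding $C/T$.*

In the lottery design, $T=n$ then gives a root mean squared error of order at most $\sqrt{\log n/n}$. In the cutoff design, $T=1/h\approx\sqrt n$ gives order at most $n^{-1/4}\sqrt{\log n}$.

*Proof.* Let $Z_s=\bar y_T-\bar y_{s-1}$. The hypothesis gives $\|\bar y_{s}-u^*\|_4\le C/\sqrt {s+1}$, and so $\|Z_s\|_4\le C/\sqrt s$. Write $w_s=\tilde w_s+\bar w_s$, where $\bar w_s=\mathbb E[w_s\mid\mathcal F_s,e_s]$. One unit's contribution to $\hat S$ is
$$(\bar y_T-u^*)\sum_s\tilde w_s-\sum_s\tilde w_s(\bar y_{s-1}-u^*)+\sum_s\bar w_sZ_s.\tag{7}$$

In the lottery design, $\bar w_s=0$ and $w_s$ is bounded. As in Lemma 1, $\mathbb E[w_sZ_s]=\mathbb E[\ell_s\bar Y_T]$, so $\hat S$ is unbiased for $S_T$. The first term of (7) is bounded in $L^2$ by Hölder's inequality. The second is a martingale with variance at most $C\sum_{s\le T}1/s$. This gives the first bound.

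In the cutoff design, the conditional probabilities of $0<x_s\le h$ and of $-h\le x_s\le0$ are both $h(P'+O(h))$. So $\bar w_s=O(h)$, and the second and fourth conditional moments of $\tilde w_s$ are $O(1/h)$ and $O(1/h^3)$. Since $Th\ge1$, the Burkholder–Rosenthal inequality gives $\|\sum_s\tilde w_s\|_4\le C\sqrt{T/h}$. The three terms of (7) thus have second moments $O(1/h)$, $O(\log T/h)$ and $O(Th^2)$.

For the bias, note that
$$\big|\mathbb E[Z_s\mid\mathcal F_s,e_s,D_s=d]\big|\le\mathbb E\big[|Z_s|\mid\mathcal F_s,e_s\big]/\eta.$$
It follows that $|\mathbb E[w_sZ_s]-\mathbb E[\ell_s\bar Y_T]|\le Ch/\sqrt s$. The total bias is $O(h\sqrt T)$, which gives the second bound.

The last claim follows from the bound in Theorem 2, since $|u_T-u^*|\le C/\sqrt T$. □

## 4. Applications

### *4.1. State Violence and Deterrence*

Discussing Dell and Querubin [4], Fudenberg and Levine distinguish the effect of being bombed from the effect of the threat of bombing. Criminologists call these specific and general deterrence. Theorem 4 ties the two together.

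Consider regular Bayesians with $L=0$, payoff $D-c(e)$, and outcome $Y=e\in[0,1]$. There is no preference effect, so every treatment effect is a learning effect. Informed choice probabilities are proportional to $\exp(P(e,\theta)-c(e))$, and differentiating gives
$$\lim_{T\to\infty}S_T=IE=\mathbb E\big[\operatorname{Cov}^*(e,P'(e,\chi))\big].\tag{8}$$

In the lottery design $P'=r\exp(-\chi)\varphi(e)$. Suppose there are at least two effort levels and effort strictly reduces the chance of being caught. Then (8) is strictly negative. The cumulative effect of being punished rather than spared is therefore to *raise* effort, by exactly the amount that a marginal increase in enforcement would raise it.

This is the opposite sign from the learning effect in [7]. There is no contradiction, because the agents in their baseline model are certain of their chances at zero effort, and so could never learn that enforcement had been scaled up. Our agents may also be discouraged by some punishments. But for them discouragement cannot dominate in the long-run sum. Within this model, a sum of the wrong sign is evidence of a preference effect.

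### *4.2. Contests*

Suppose that a unit consists of two rivals with finite effort sets who compete repeatedly. The first wins ($D=1$) with probability $P(e^1,e^2,\theta)$, and the payoffs are $D-c_1(e^1)$ and $1-D-c_2(e^2)$. The rivals see who won but not the margin. Each uses a rule with vanishing expected average regret against every fixed effort, such as that of Auer et al. [2]. Let $Y$ be a function of the first player's effort.

**Corollary.** *Suppose heterogeneity is smooth and, for each type, the contest has a unique Nash equilibrium for almost every $\theta$. Then $S_T$ converges to the derivative of the average Nash equilibrium outcome with respect to $\kappa$.*

*Proof.* The contest is strategically zero-sum in the sense of Moulin and Vial [20]. The players' regrets are unchanged if their payoffs are replaced by $\pm(P-c_1+c_2)$. Adding the two regret bounds shows that the expected frequencies of their efforts form an approximate saddle point, with an error that tends to zero. Every limit point is thus the Nash equilibrium. So units learn, and Theorem 2 applies. □

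Comparing narrow wins with narrow losses therefore reveals the equilibrium effect of a handicap, including each rival's response to the other.

### *4.3. Education*

Consider lowering the pass mark on a recurring test for which students see only whether they passed. Suppose, as in [7], that students are myopic, that $F$ is linear over the relevant range, and that the payoff is $D-c(z,e)$, so past results shift the cost of effort. Suppose also that they are regular Bayesians.

A lower cutoff adds the same amount to the chance of passing at every effort level. Informed choice probabilities do not change, so $IE=0$. By Theorem 4, the learning effects cancel in the limit and $S_T\to PE$. In this specification, summing over lags removes the bias from learning.

## 5. Discussion

### *5.1. What Agents Observe*

We assume that the policy reaches a unit only through its treatments. If agents see their scores, as candidates see vote shares, they have another source of information about $\theta$, and the last equality in Lemma 1 can fail. Fudenberg and Levine note that observed scores remove the learning effect from a discontinuity estimate. That helps in measuring the preference effect, but it also removes the variation that we use to measure the incentive effect.

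If agents learn from the treatments of others within a group, the group should be taken as the unit and its treatments numbered consecutively. Our results do not cover learning from public announcements or from aggregate statistics.

### *5.2. Incomplete Learning*

Without taste shocks, even optimizing Bayesians may fail to learn; see Easley and Kiefer [5] and Kaji et al. [11]. Early treatments may also have permanent consequences, as with investments in human capital. The proof of Theorem 2 uses only that $u_T$ converges almost everywhere. Whenever it does and heterogeneity is smooth, $S_T$ converges to the marginal effect of an unannounced policy change on where the units actually settle. This may differ from the effect under rational expectations.

### *5.3. Large Policy Changes*

Our theorems concern marginal changes. In the lottery design one can also evaluate another punishment probability $\tilde r$ by the reweighting of Robins [21]. Multiply $\bar y_T$ by $\tilde r/r$ for each punishment and by $(1-\tilde r)/(1-r)$ for each time the unit is spared. The mean of the result is the expected average outcome under $\tilde r$. If the population would learn under $\tilde r$, its limit is the rational expectations outcome of that policy. However, the variance of these weights grows exponentially in $T$, so there is no comparable guarantee of precision.

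## 6. Conclusion

Learning makes a single treatment effect hard to interpret, because the effect depends on what the agents happened to know. Under the conditions we have given, the limiting sum of the treatment effects does not. It equals the marginal effect of policy on informed behavior, including the incentive effect that the treated and untreated have in common. Where treatment recurs and agents learn from it, there is thus a reason to report effects at all lags and to add them up.
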